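# Which saddle points attract the accelerated gradient descent algorithm with backtracking?

Claude

*Autonomous unpublished manuscript*

**Abstract** Andrei's accelerated gradient descent algorithm multiplies the backtracking steplength by a secant factor. We study it, with no test on the sign of this factor, near a saddle point where the Hessian is nonsingular and locally Lipschitz. It converges with a uniform linear bound from an open cone of nearby starting points if and only if no Hessian eigenvalue lies in the closed interval between $0$ and $\lambda_{\min}+\lambda_{\max}$. Suppose further that the function is real analytic, its second and third derivatives at the saddle are generic, and the Armijo constant avoids a countable set. Then an eigenvalue in the interior of that interval makes the whole basin of the saddle a null set. Under the same assumptions, a sign test makes the basin null wherever the eigenvalues lie.

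**Keywords** acceleration methods · backtracking · saddle points · steepest descent

**AMS subject classifications** 65K05 · 90C26 · 37N40

## 1. Introduction

Consider the unconstrained problem

$$\min f(x), \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is continuously differentiable, and write $g_k=\nabla f(x_k)$. The accelerated gradient descent algorithm (AGD) of Andrei [2] is

$$x_{k+1}=x_k-\theta_kt_kg_k, \tag{2}$$

where $t_k$ comes from backtracking and $\theta_k$ is computed from one extra gradient. The same factor was later used in conjugate gradient algorithms [3]. The analysis in [2] is for convex functions, where $\theta_k>0$. The algorithm itself can be run on nonconvex functions, and it does not test the sign of $\theta_k$. It is therefore natural to ask whether the acceleration changes the points to which the method converges.

Gradient descent with a small constant step avoids strict saddles from almost every starting point (Lee et al. [8]). Muşat and Boumal [9] proved the same for a stabilized backtracking rule with a generic initial step. Newton's method, in contrast, is attracted by every nondegenerate saddle. On a quadratic, AGD coincides with Cauchy's steepest descent. For positive definite quadratics, Akaike [1] showed that this method zigzags between two directions (see also Forsythe [7]). Pronzato, Wynn and Zhigljavsky [10] determined which zigzags are stable, and Yu [11] proved that almost every run has a rate in the corresponding range.

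The purpose of this paper is to show that AGD lies between gradient descent and Newton's method, and to locate the dividing line. Let $x^*$ be a saddle point at which the Hessian is nonsingular and locally Lipschitz, and put

$$J=\text{the closed interval with endpoints } 0 \text{ and } \lambda_{\min}+\lambda_{\max}.$$

If $J$ contains no eigenvalue of the Hessian, AGD converges linearly to $x^*$ from an open cone of nearby points. Otherwise, the proportion of directions from which it can remain in a ball about $x^*$ tends to zero with the radius (Proposition 4). This holds for all backtracking parameters. In particular, every such saddle in the plane attracts AGD.

Section 2 puts the iteration in a normal form, and Section 3 proves the criterion. Section 4 strengthens its negative half to a global measure zero statement, for analytic functions under generic conditions, and treats the sign test. Section 5 gives examples.

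## 2. The accelerated step with backtracking

Fix $0<\alpha<1/2$ and $0<\beta<1$. An iteration of the algorithm of [2], based on Armijo's rule [4], is as follows.

*Algorithm AGD*

*Step 1.* Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with $f(x_k-tg_k)\le f(x_k)-\alpha t\|g_k\|^2$.

*Step 2.* Put $a_k=t_k\|g_k\|^2$, $b_k=t_k\big(g_k-\nabla f(x_k-t_kg_k)\big)^Tg_k$ and $\theta_k=a_k/b_k$.

*Step 3.* Define $x_{k+1}$ by (2).

If $g_k=0$, the run is constant from then on. If $g_k\ne0=b_k$, the run breaks down, and we count it neither as converging nor as remaining in any set. The *basin* of a point is the set of $x_0$ whose runs converge to it.

Throughout, the saddle is $x^*=0$, with $f(0)=0$ and $\nabla f(0)=0$. The Hessian exists and is Lipschitz near $0$, and $A=\nabla^2f(0)$ is nonsingular. Its distinct eigenvalues are $\lambda_1<\dots<\lambda_p$, with $\lambda_1<0<\lambda_p$, and its eigenspaces are $E_1,\dots,E_p$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

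For a unit vector $u$ define

$$R(u)=u^TAu,\qquad \sigma(u)=\|(A-R(u))u\|,\qquad V(u)=\sigma(u)^2,\qquad Su=\frac{(A-R(u))u}{\sigma(u)}.$$

The last is Akaike's map, defined when $\sigma(u)>0$.

Write $Ax=ru$, where $\|u\|=1$ and $r$ may have either sign. Near $0$ we have $g=\nabla f(x)=r(u+rG(u,r))$ with $G$ bounded, and Step 1 returns only finitely many values of $t$. The reciprocal of the accelerated steplength is

$$c=\frac1{\theta t}=\int_0^1\frac{g^T\nabla^2f(x-\tau tg)\,g}{\|g\|^2}\,d\tau=R(u)+r\gamma_t(u,r),$$

with $\gamma_t$ bounded. The next point satisfies $cAx_+=cru-Ag$. Putting $N_t=AG-\gamma_tu$, we may therefore write the algorithm as

$$w_k=(A-R_k)u_k+r_kN_{t_k}(u_k,r_k),\quad s_k=\|w_k\|,\quad u_{k+1}=\frac{w_k}{s_k},\quad r_{k+1}=-\frac{s_k}{c_k}r_k. \tag{3}$$

Here $R_k=R(u_k)$, and we use $\sigma_k$ and $V_k$ in the same way.

If $f$ is analytic, then $G$, $\gamma_t$ and $N_t$ are analytic up to and including $r=0$. With $B=D^3f(0)$, Taylor's formula gives $G(u,0)=\frac12B[A^{-1}u,A^{-1}u,\cdot]$ and

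$$\gamma_t(u,0)=2G(u,0)^T(A-R(u))u+B[A^{-1}u,u,u]-\tfrac t2B[u,u,u].$$

Hence, for a unit vector $u$ and a unit eigenvector $e$ with eigenvalue $\lambda$,

$$N_t(u,0)-N_{t'}(u,0)=\frac{t-t'}2B[u,u,u]\,u,\qquad e^TN_t(e,0)=\frac{t\lambda-1}{2\lambda}B[e,e,e]. \tag{4}$$

The following is a perturbed form of the monotonicity used in [1, 7].

**Proposition 1.** If $x_k$ and $x_{k+1}$ are nonzero and close to $0$, and $s_k,s_{k+1}>0$, then

$$s_{k+1}-s_k=\tfrac12s_{k+1}\|u_{k+2}-u_k\|^2+O\big(|r_k|/s_k+|r_{k+1}|\big). \tag{5}$$

Along an orbit of $S$, the identity holds with $s_k=\sigma_k$ and no error term.

*Proof.* By (3),

$$s_{k+1}u_k^Tu_{k+2}=u_{k+1}^T(A-R_k)u_k+(R_k-R_{k+1})u_k^Tu_{k+1}+O(|r_{k+1}|).$$

The first term on the right is $s_k+O(|r_k|)$. Since $u_k^T(A-R_k)u_k=0$, the second is $O(|r_k|/s_k)$. It remains to use $u_k^Tu_{k+2}=1-\frac12\|u_{k+2}-u_k\|^2$ and the boundedness of $s_k$. All errors vanish when $N_t=0$. □

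## 3. Saddle points that attract the algorithm

For $i<j$ and $v>0$, let $Z_{ij}(v)$ be the set of unit vectors in $E_i\oplus E_j$ with $V(u)=v$. Such a vector has the form $u=e\cos\varphi+e'\sin\varphi$, with unit vectors $e\in E_i$, $e'\in E_j$ and $0<\varphi<\pi/2$. Direct calculation gives

$$Su=-e\sin\varphi+e'\cos\varphi,\qquad S^2u=u,\qquad v=\tfrac14(\lambda_j-\lambda_i)^2\sin^22\varphi,$$

and

$$\Lambda(\lambda):=\frac{(\lambda-R(u))(\lambda-R(Su))}{\sigma(u)\sigma(Su)}=1+\frac{(\lambda-\lambda_i)(\lambda-\lambda_j)}{v}. \tag{6}$$

Conversely, if $S^2u=u$, then a quadratic polynomial in $A$ annihilates $u$, so $u$ lies in one of these sets. For fixed $v$ they are compact, pairwise disjoint and invariant under $S$.

Near $Z_{ij}(v)$, the map $S^2$ multiplies the $E_l$ component by approximately $\Lambda(\lambda_l)$. If $r_k$ and $r_{k+1}$ are also small, then

$$\frac{r_k}{r_{k+2}}=\frac{c_kc_{k+1}}{s_ks_{k+1}}\quad\text{is close to}\quad\Lambda(0). \tag{7}$$

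Thus one polynomial governs both the direction of the iterates and their distance from the saddle.

Take $(i,j)=(1,p)$ and put

$$v_*=\tfrac12\max_l(\lambda_l-\lambda_1)(\lambda_p-\lambda_l),\qquad \bar v=\tfrac12|\lambda_1\lambda_p|.$$

We have $|\Lambda(\lambda_l)|<1$ for all $1<l<p$ exactly when $v>v_*$. We have $|\Lambda(0)|>1$ for $v<\bar v$, and $|\Lambda(0)|<1$ for $v>\bar v$. Finally,

$$(\lambda-\lambda_1)(\lambda_p-\lambda)-|\lambda_1\lambda_p|=\lambda(\lambda_1+\lambda_p-\lambda), \tag{8}$$

so $v_*<\bar v$ if and only if $J$ contains no eigenvalue.

Let $\omega(u)$ be the distance from $u$ to $E_1\oplus E_p$, and write $\omega_k=\omega(u_k)$.

**Proposition 2.** Suppose that $v>v_*$, $v\neq\bar v$ and $Z_{1p}(v)\ne\emptyset$. Put $U_\delta=\{u:\omega(u)<\delta,\ |V(u)-v|<\delta\}$. For some $\delta>0$ the following hold.

(a) If $v<\bar v$, there are $C$ and $\mu<1$ such that every run with $u_0\in U_\delta$ and sufficiently small $r_0\neq0$ satisfies $|r_k|\le C\mu^k|r_0|$ and $\theta_k\theta_{k+1}<0$ for all $k$.

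(b) If $v>\bar v$, no run with $u_0\in U_\delta$ and $r_0\ne0$ satisfies $|r_k|\le\delta$ for all $k$.

*Proof.* By compactness, $U_\varepsilon$ shrinks to $Z_{1p}(v)$ as $\varepsilon\to0$. Fix a small $\varepsilon$. If $u_k\in U_\varepsilon$ and $|r_k|\le\varepsilon$, then $s_k$ is bounded away from zero and $u_{k+1}=Su_k+O(|r_k|)$. The smooth function $V\circ S-V$ vanishes where $\omega=0$, so

$$\omega_{k+1}+|V_{k+1}-V_k|\le C(\omega_k+|r_k|). \tag{9}$$

If the same conditions hold at $k+1$, then (6) gives, for some $\mu<1$,

$$\omega_{k+2}\le\mu\omega_k+C(|r_k|+|r_{k+1}|). \tag{10}$$

Moreover, (7) gives $|r_{k+2}|\le\mu|r_k|$ in case (a), and $|r_k|\le\mu|r_{k+2}|$ in case (b).

Let $\delta\le\varepsilon$. Suppose that $u_0\in U_\delta$, that $u_0,\dots,u_{m-1}\in U_\varepsilon$, and that $|r_0|,\dots,|r_m|\le\delta$. Summing a geometric series, forward in case (a) and backward in case (b), gives $\sum_{k\le m}|r_k|\le C\delta$. By (9) and (10), also $\sum_{k\le m}\omega_k\le C\delta$. Summing (9) now gives $u_m\in U_{C\delta}$, with $C$ independent of $m$ and $\delta$. Choose $\delta$ with $C\delta\le\varepsilon$. Then the directions stay in $U_\varepsilon$ for as long as $|r_k|\le\delta$.

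In case (b), $|r_{2k}|$ would grow geometrically while remaining at most $\delta$, which is impossible.

In case (a), $R(u)R(Su)=v+\lambda_1\lambda_p<0$ on $Z_{1p}(v)$. Thus the $c_k$ are bounded away from zero and alternate in sign. In particular there is no breakdown, and $|r_1|\le C|r_0|$. For small $r_0$, induction gives $|r_k|\le\delta$ and $|r_{k+2}|\le\mu|r_k|$ for all $k$. This proves (a), with $\sqrt\mu$ in place of $\mu$. □

Since $S$ is unchanged by adding a multiple of the identity to $A$, the next statement with $v\ge v_*$ follows from [1, 11]. We need strict inequality to handle an eigenvalue at an endpoint of $J$, so we give a proof.

**Proposition 3.** For almost every unit vector $u$, the sequence $S^ku$ approaches $Z_{1p}(v)$ for some $v>v_*$.

*Proof.* Let $\sigma(u)>0$ and $u_k=S^ku$. By Proposition 1, $V_k$ increases to some $v>0$ and $\sum\|u_{k+2}-u_k\|^2<\infty$. Every cluster point is therefore in some $Z_{ij}(v)$. These sets are disjoint, compact and invariant, so the sequence approaches just one of them.

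For each $k$, $R_k$ is a rational function of $u$. It is nonconstant, as its restriction to $E_1\oplus E_p$ shows. Hence, for almost every $u$, no $R_k$ is an eigenvalue and no eigenspace component of any $u_k$ vanishes. Fix such a $u$.

Put $P_k(\lambda)=(\lambda-R_k)(\lambda-R_{k+1})$. In two steps the $E_l$ component is multiplied by $P_k(\lambda_l)/(\sigma_k\sigma_{k+1})$, which tends to $\Lambda(\lambda_l)$. For $l<i$ or $l>j$ this limit would exceed $1$, although the component tends to zero. So $(i,j)=(1,p)$. For $1<l<p$ the limit differs from $1$. Thus $\omega_k\le C\|u_{k+2}-u_k\|$ for large $k$, and $\sum\omega_k^2<\infty$.

Write

$$P_k(\lambda)=V_k+(\lambda-\lambda_1)(\lambda-\lambda_p)+\epsilon_k+\epsilon_k'(\lambda-R_k).$$

The identities $u_k^TP_k(A)u_k=V_k$ and $u_k^T(A-R_k)P_k(A)u_k=0$ give $\epsilon_k,\epsilon_k'=O(\omega_k^2)$. If $v\le v_*$, then for some $1<l<p$ we get $P_k(\lambda_l)\le-v+O(\omega_k^2)$. Since $\sigma_k\sigma_{k+1}\le v$, the multiplier of the $E_l$ component has modulus at least $1-O(\omega_k^2)$. That component cannot then tend to zero, a contradiction. □

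We can now prove the criterion.

**Proposition 4.** Let $\alpha\in(0,1/2)$ and $\beta\in(0,1)$ be arbitrary.

(i) If $J$ contains no eigenvalue of $A$, there are a nonempty open cone $K$ and constants $C$ and $\mu<1$ such that $\|x_k\|\le C\mu^k\|x_0\|$ for all $k$ and all sufficiently small $x_0\in K$.

(ii) If $J$ contains an eigenvalue, consider the directions $x_0/\|x_0\|$ of the runs that remain in the ball $\|x\|\le\delta$. Their outer measure tends to zero as $\delta\to0$. In particular, no cone as in (i) exists. If $f$ is quadratic, the basin of $0$ is a null set.

*Proof.* (i) By (8) we can choose $v\in(v_*,\bar v)$. Since $\bar v\le(\lambda_p-\lambda_1)^2/8$, the set $Z_{1p}(v)$ is nonempty, and Proposition 2(a) applies.

(ii) Now $v_*\ge\bar v$. Let $u$ and $v$ be as in Proposition 3, so that $v>\bar v$. Some $S^ku$ lies in the open set $U_\delta$ of Proposition 2(b). By (3), there are a neighborhood $O(u)$ and a number $\delta(u)>0$ with the following property: a run with $u_0\in O(u)$, $r_0\ne0$ and all $|r_j|\le\delta(u)$ has $r_k\neq0$ and $u_k\in U_\delta$. Taking $\delta(u)\le\delta$, we see from Proposition 2(b) that there is no such run.

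Finitely many of the sets $O(u)$ cover all but an arbitrarily small part of the sphere. The map $A^{-1}$ distorts the measure of directions by a bounded factor, so the first assertion follows. On a quadratic the algorithm commutes with scaling of $x$, so the directions of all bounded runs form a null set. □

## 4. Saddle points that the algorithm avoids

To show that the whole basin is null for a nonquadratic function, we must account for every convergent run. At a saddle the function values need not decrease, and the errors in (5) are not known in advance to be summable. The next proposition overcomes this.

**Proposition 5.** If $x_k\to0$ and no $x_k$ is zero, one of the following holds.

(a) $\|u_{k+2}-u_k\|\to0$, and $u_k$ approaches a set $Z_{ij}(v)$ for which $|\Lambda(0)|\ge1$.

(b) For all large $k$, with $C$ independent of the run,

$$\sigma_k+s_k\le C|r_k|^{1/2},\qquad |r_{k+1}|\le C|r_k|^{3/2}. \tag{11}$$

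*Proof.* Fix $\ell>0$. Call a set of consecutive indices an $\eta$-block if $|s_k-\ell|\le\eta$ and $|r_k|\le\eta$ throughout it. If $k$ and $k+1$ lie in such a block, (3) and (5) give $\sigma_k=\ell+O(\eta)$ and $S^2u_k=u_k+O(\eta^{1/2})$. By compactness, for small $\eta$ the vector $u_k$ is as close as we wish to some $Z_{ij}(\ell^2)$. By invariance and disjointness, $(i,j)$ cannot change within the block. By (7), $r_k/r_{k+2}$ is as close as we wish to $1+\lambda_i\lambda_j/\ell^2$.

Suppose that $s_k$ does not converge. Choose $\ell$ strictly between its lower and upper limits, with $2\ell^2\ne-\lambda_i\lambda_j$ for all $i,j$. Then no number $1+\lambda_i\lambda_j/\ell^2$ has modulus one. So, for small $\eta$, the sum of $|r_k|$ over any $\eta$-block is at most a constant times its largest term.

For small $\eta$ there are arbitrarily large $k_1<k_2$ with $s_{k_1}>\ell+\eta$ and $s_{k_2}<\ell-\eta$, such that the indices strictly between them form a possibly empty $\eta$-block. Summing (5) gives

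$$2\eta\le C\sum_{k=k_1}^{k_2}|r_k|\le C\sup_{k\ge k_1}|r_k|,$$

which is false for large $k_1$. Hence $s_k$ converges.

If its limit $\ell$ is positive, then for every $\eta$ some tail of the run is an $\eta$-block. This gives (a) with $v=\ell^2$, where $|\Lambda(0)|\ge1$ because $r_k\to0$.

If the limit is zero, then $\sigma_k\le s_k+C|r_k|\to0$. So $R_k$ approaches the spectrum, and $|c_k|\ge\frac12\min_i|\lambda_i|$ for large $k$. For such $k$,

$$|r_{k+1}|\le Cs_k|r_k|\le|r_k|/8.$$

Put $\zeta_k=|r_k|/s_k^2$. By (5), $s_{k+1}\ge(1-C_1\zeta_k)s_k$ with a fixed $C_1$. If $\zeta_k\le1/(2C_1)$ for one large $k$, then $\zeta_{j+1}\le\zeta_j/2$ for all $j\ge k$ by induction. This keeps $s_j$ bounded away from zero, a contradiction. Hence $s_k^2\le2C_1|r_k|$ for large $k$, and (11) follows. □

We now assume:

**(H)** The function $f$ is real analytic on $\mathbb R^n$. The eigenvalues of $A$ are simple, and none belongs to $\{1,\beta^{-1},\beta^{-2},\dots\}$. For every unit eigenvector $e$, we have $B[e,e,e]\ne0$.

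The conditions on $A$ and $B$ are open and dense.

**Proposition 6.** Assume (H), and let $\alpha$ lie outside a countable set depending on $f$ and $\beta$. Apart from a null set of starting points, every run converging to $0$ has directions $u_k$ approaching $Z_{1n}(v)$ with $v_*\le v\le\bar v$. In particular, if an eigenvalue lies in the interior of $J$, the basin of $0$ has Lebesgue measure zero.

*Proof.* The last assertion follows from the first, since (8) then gives $v_*>\bar v$. We prove the first in four steps.

*Step 1. Reduction to tails.* Let $T_t$ be the iteration with trial step $t$, written in the variable $y=Ax=ru$. Thus $T_t(y)=-rw/c$. Put $d=(A-R)u$. Since the gradient of $R$ with respect to $y$ is $2d/r$,

$$M:=-c\,DT_t=A-R-2(u+w/c)d^T+rQ,\qquad Qu=2N_t+O(|r|+s). \tag{12}$$

Here $rQ=D(r^2N_t)-(r/c)\,w\,\nabla(r\gamma_t)^T$. The matrix $Q$ is bounded, and the estimate is uniform, where $c$ is bounded away from zero.

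As $r\to0$ with $R(u)\neq0$, the matrix $M$ tends to $(I-2Auu^T/R)(A-R)$, whose determinant is $-\det(A-R)$. So $\det DT_t$, a quotient of analytic functions on $\mathbb R^n$, is not identically zero. Hence $T_t$ is a local diffeomorphism off a null set, and preimages of null sets are null. There are countably many finite sequences of trial steps. As in [8, 9], it therefore suffices to show that each unwanted run has an iterate in a fixed null set. This already disposes of runs that reach $0$.

*Step 2. Runs satisfying (11).* Fix a large $k$ and drop the index. Then $u$ is within $O(|r|^{1/2})$ of a unit eigenvector $e$, with eigenvalue $\lambda$, and $R-\lambda=O(|r|)$. By (4) and (H), $\nu=e^TN_t(e,0)\ne0$. With respect to $\mathbb Ru\oplus u^\perp$, formula (12) reads

$$M=\begin{pmatrix}2r\nu+O(|r|^{3/2})&-d^T+O(|r|)\\ d+O(|r|)&M'\end{pmatrix}.$$

The inverse of $M'$ is within $O(|r|^{1/2})$ of the pseudoinverse $(A-\lambda)^+$. Since $d=(A-\lambda)u+O(|r|)$, the Schur complement of $M'$ is

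$$2r\nu+(R-\lambda)+O(|r|^{3/2}). \tag{13}$$

Also, $e^Tw=r\nu-(R-\lambda)+O(|r|^{3/2})$.

By (11), the next direction $w/s$ is within $O(|r|^{3/4})$ of a unit eigenvector $e'$. If $e'\perp e$, then $e^Tw=O(|r|^{5/4})$, and (13) equals $3r\nu+O(|r|^{5/4})$. If $e'=\pm e$, then $s\le2|e^Tw|=O(|r|)$. In that case $d=O(|r|)$ and $R-\lambda=O(r^2)$, so (13) equals $2r\nu+O(|r|^{3/2})$. In both cases,

$$|\det DT_{t_k}(y_k)|\ge\kappa|r_k|. \tag{14}$$

Let $\Omega$ be the set of $y_0$ in a small fixed ball whose runs never reach $0$ and satisfy (11) and (14) for all $k\ge0$. With $C$ as in (11), the numbers $\rho_k=C^2|r_k|$ satisfy $\rho_{k+1}\le\rho_k^{3/2}$, and we may assume $\rho_0\le1/2$. Hence $\prod_{k<m}\rho_k\ge\rho_m^2$, and the Jacobian of $m$ steps has modulus at least $C^{-m}r_m^2$.

On a bounded ball each $T_t$ is globally subanalytic. The number of connected components of a fiber of such a map is uniformly bounded [6]. Points with nonzero Jacobian are isolated in their fibers, and only finitely many $t$ occur. So the $m$-step map is at most $C^m$-to-one on $\Omega$.

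Its image lies in the set where $|r|\le\delta_m:=C2^{-(3/2)^m}$ and $\sigma(u)\le C|r|^{1/2}$. At radius $\tau$ these directions have measure $O(\tau^{(n-1)/2})$. Since $n\ge2$, the change of variables formula gives

$$|\Omega|\le C^m\int_0^{\delta_m}\tau^{-2}\,\tau^{3(n-1)/2}\,d\tau\le C^m\delta_m^{1/2}\longrightarrow0.$$

*Step 3. Unstable zigzags.* Put $\tau_m=2(1-\alpha)\beta^{-m}$. By Taylor's formula, the trial step $\beta^m$ passes the Armijo test exactly when $\Phi_m(u,r)\le0$, where $\Phi_m$ is analytic and $\Phi_m(u,0)=R(u)-\tau_m$.

We exclude those $\alpha$ for which some $u\in Z_{ij}(v)$ has $R(u)=\tau_m$ and one of the following holds: $R(Su)$ is some $\tau_{m'}$, or $B[u,u,u]=0$, or $\Lambda(0)$ is algebraic. These $\alpha$ form a countable set. Indeed, $R(Su)=\lambda_i+\lambda_j-\tau_m$ and $v=(\tau_m-\lambda_i)(\lambda_j-\tau_m)$, and by (H) the cubic form has finitely many zeros on the unit circle of $E_i\oplus E_j$.

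Consider a run as in Proposition 5(a). The set $Z_{ij}(v)$ is finite, so $u_{2k}\to u^*$ and $u_{2k+1}\to Su^*$. After shifting the index if necessary, $R(Su^*)$ is not a threshold $\tau_m$. If $(i,j)=(1,n)$, then $|\Lambda(0)|\ge1$ gives $v\le\bar v$. An unwanted run therefore has $(i,j)\ne(1,n)$ or $v<v_*$. In either case $|\Lambda(\lambda_l)|>1$ for some $l$.

Near $z^*=(u^*,0)$ use coordinates $z=(\varphi,r,\xi)$. Here $\varphi$ is the angle in $E_i\oplus E_j$ measured from $u^*$, and $\xi$ lists the other components of $u$. Since $R(u^*)R(Su^*)\ne0$, two iterations are given by an analytic map $F_\epsilon$ fixing $z^*$. If $R(u^*)$ is not a threshold, there is one such map. If $R(u^*)=\tau_m$, there are two, with the symbol $\epsilon\in\{0,1\}$ selected by the sign of $\Phi=\Phi_m$.

On $r=0$ these maps equal $S^2$, which fixes the circle $\xi=0$ near $u^*$ and commutes with $\xi\mapsto-\xi$. Their derivatives at $z^*$ are therefore

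$$(\varphi,r,\xi)\longmapsto\big(\varphi+\chi_\epsilon r,\ qr,\ \operatorname{diag}(\Lambda(\lambda_l))\,\xi+r\psi_\epsilon\big),\qquad q=1/\Lambda(0), \tag{15}$$

for some scalars $\chi_\epsilon$ and vectors $\psi_\epsilon$.

Write $z=(z',z'')$, where $z''$ consists of the $\xi_l$ with $|\Lambda(\lambda_l)|>1$. Rescaling $r$ makes $\chi_\epsilon$ and $\psi_\epsilon$ as small as we wish. Hence there is $\Lambda_0>1$ with the following property. For each $\eta\in(0,1)$, on a small enough ball $U$ about $z^*$, each $F_\epsilon$ preserves the condition

$$\|\Delta z'\|\le\eta\|\Delta z''\| \tag{16}$$

on the difference of two points, and then multiplies $\|\Delta z''\|$ by at least $\Lambda_0$.

Let $\Sigma$ be the set of points of $U$ with $r\ne0$ whose two-step orbits stay in $U$. Countably many such balls cover all unwanted limits, so it suffices to show that $\Sigma$ is null. By Fubini's theorem we may restrict to a line parallel to a $z''$ axis.

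On that line, group the points of $\Sigma$ into *classes of level $k$* according to their first $k$ symbols. By (16), each class has diameter at most $C\Lambda_0^{-k}$. If there is only one map, there is only one class at each level, and we are done.

*Step 4. Counting the backtracking histories.* Suppose that $R(u^*)=\tau_m$. Then $q$ is transcendental and $|q|<1$.

By (4), changing the trial step changes $\partial u_+/\partial r$ at $z^*$ by a nonzero multiple of $u^*$, and it leaves $\partial r_+/\partial r$ unchanged. The vector $u^*$ is tangent to the circle at $Su^*$, where $S$ acts as a rotation. Hence $\chi_0\ne\chi_1$.

For small $U$, the two-step maps do not increase $|r|$, and $\|F_\epsilon(z)''\|\ge\Lambda_0\|z''\|-C|r|$. It follows that $\|z''\|\le C|r|/(\Lambda_0-1)$ on $\Sigma$, since any excess over this bound would grow geometrically.

Fix $L$ with $L+1<\Lambda_0^L$, and then take $\eta$ small. Consider the images of a class of level $k$ after $k$ double steps, and fix one of them, $z=(\varphi,r,\xi)$. By (16) and the bound on $z''$, any other image $\tilde z$ satisfies

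$$\tilde\varphi-\varphi=O(\eta|r|),\qquad \tilde r-r=O(\eta|r|),\qquad\tilde\xi-\xi=O(|r|).$$

For a word $W=(\epsilon_0,\dots,\epsilon_{h-1})$ of length $h<L$, let $F_W$ be the corresponding composition. Shrink $U$ so that the derivative of every $\Phi\circ F_W$ varies by at most $\eta$ on $U$. At $z^*$ we have $\Phi_\xi=0$ and $|\Phi_\varphi|=2\sqrt v$. Expanding about $(\varphi,0,\xi)$ and using (15), we get

$$\Phi(F_W\tilde z)=\Phi\big(F_W(\varphi,0,\xi)\big)+r\,\Phi_rq^h+r\,\Phi_\varphi\sum_{l<h}\chi_{\epsilon_l}q^l+O(\eta|r|), \tag{17}$$

with a constant independent of $\eta$ and $k$. The first two terms on the right are the same for all words of length $h$.

Say that $W$ *branches* if both of its one-symbol extensions occur as continuations of the class. Then the left side of (17) takes a positive and a nonpositive value, so the three explicit terms sum to $O(\eta|r|)$. If two different words $W,W'$ of length $h$ branch, subtraction gives

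$$\Phi_\varphi(\chi_1-\chi_0)\sum_{l<h}(\epsilon_l-\epsilon_l')q^l=O(\eta).$$

Since $q$ is transcendental, the left side belongs to a fixed finite set of nonzero numbers. This is impossible for small $\eta$.

So at most one word of each length branches, and a class of level $k$ splits into at most $L+1$ classes of level $k+L$. The part of $\Sigma$ on our line therefore has outer measure at most $C(L+1)^k\Lambda_0^{-kL}$ for every $k$, and this tends to zero. □

The captured runs of Proposition 2 use a negative factor at every second iteration. Rejecting such factors removes the attraction.

**Proposition 7.** Modify Step 2 of AGD by putting $\theta_k=1$ whenever $b_k\le0$. Under the assumptions on $f$ and $\alpha$ in Proposition 6, the basin of $0$ is null, whether or not $J$ contains an eigenvalue.

*Proof.* Let $x_k\to0$ with $x_k\ne0$, and put $h_k=\theta_kt_k>0$. Let $m_k$ be the norm of the projection of $Ax_k$ on the negative eigenspaces. We have $Ax_{k+1}=(I-h_kA)Ax_k+O(h_kr_k^2)$. So, for any fixed $C_0$ and all large $k$, the inequality $|r_k|\le C_0m_k$ implies

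$$m_{k+1}\ge(1+\kappa h_k)m_k,\qquad |r_{k+1}|\le(1+Ch_k)|r_k|. \tag{18}$$

Let $\lambda^+$ be the least positive eigenvalue, and let $k$ be large. If $R_k\le\lambda^+/2$, then $|r_k|\le Cm_k$, and (18) gives $f(x_{k+1})\le C_2m_{k+1}^2$ with a fixed $C_2$. If $R_k>\lambda^+/2$, then $f(x_{k+1})-f(x_k)=-r_k^2/(2R_k)+O(|r_k|^3)<0$. Finally, $f(x_k)\ge\kappa r_k^2-Cm_k^2$, so $f(x_k)\le C_2m_k^2$ again implies (18).

Thus, if $R_k\le\lambda^+/2$ for one large $k$, induction gives $f(x_j)\le C_2m_j^2$ and $m_{j+1}\ge m_j>0$ for all $j>k$. This contradicts convergence. The tail is therefore a run of the unmodified algorithm with all $c_k>0$.

Such tails start in a null set, because the runs described in Proposition 6 have $c_kc_{k+1}\to v+\lambda_1\lambda_n<0$. The analytic maps $x\mapsto x-t\nabla f(x)$ have nonzero Jacobian at $0$ by (H), so the reduction to tails applies to them as well. □

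## 5. Examples and comparisons

The examples are exact calculations.

*A quadratic.* Let $f(\xi,\eta)=\frac12(\xi^2-\eta^2)$ and $x_0=(3,1)$. The accelerated steplengths alternate between $5/4$ and $-5/4$, and

$$x_1=\left(-\tfrac34,\tfrac94\right),\qquad x_2=-\tfrac9{16}\,x_0.$$

Without acceleration, the second coordinate is multiplied by $1+t_k>1$ at every step. Plain backtracking therefore converges to this saddle only from the first axis.

*Two distinct eigenvalues.* Here $v_*=0$, so the saddle always attracts. By Proposition 2, every direction with $0<V(u)<\bar v$ is captured when $r$ is small. In the plane these directions $u$ form the fraction

$$\frac2\pi\arcsin\frac{\sqrt{2|\lambda_1\lambda_2|}}{\lambda_2-\lambda_1}$$

of the circle, which is $1/2$ when $\lambda_1=-\lambda_2$.

In high dimension the fraction can be close to one. For $A=\operatorname{diag}(-1,1,\dots,1)$ we have $V=4u_{(1)}^2(1-u_{(1)}^2)$, where $u_{(1)}$ is the first coordinate of $u$. So $0<u_{(1)}^2<1/7$ suffices. The two caps $|u_{(1)}|\ge\varepsilon$ have relative measure at most $2e^{-n\varepsilon^2/2}$ [5]. The basin of this saddle therefore has lower density at least $1-2e^{-n/14}$ at the saddle.

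*Matrix factorization.* Let $f(X,Y)=\frac12\|XY^T-H\|_F^2$, with $H$ square and nonsingular. The Hessian eigenvalues at the origin are the singular values of $H$ and their negatives. Hence $J=\{0\}$, and the origin attracts AGD for every such $H$ and every width of the factors.

*One negative eigenvalue.* The criterion becomes $|\lambda_1|>\lambda_p-\lambda_2$. Strong negative curvature, which helps gradient descent to escape, is what makes the saddle attract AGD. Table 1 illustrates this.

**Table 1** The criterion for four spectra.

| Spectrum of $A$ | $J$ | $v_*$ | $\bar v$ | Cone as in Proposition 4(i) |
|---|---|---|---|---|
| $-1,\ 1,\ 3/2$ | $[0,1/2]$ | $1/2$ | $3/4$ | yes |
| $-1,\ 1,\ 2$ | $[0,1]$ | $1$ | $1$ | no |
| $-1,\ 1,\ 3$ | $[0,2]$ | $2$ | $3/2$ | no |
| $-3,\ 1,\ 3$ | $\{0\}$ | $4$ | $9/2$ | yes |

## 6. Conclusions

The multiplicative acceleration changes which critical points can capture gradient descent. A saddle with a nonsingular, locally Lipschitz Hessian captures an open cone of nearby points at a uniform linear rate exactly when $J$ contains no eigenvalue. Under (H), and for all but countably many Armijo constants, an eigenvalue in the interior of $J$ makes the basin null, and so does a test on the sign of $b_k$. We have not determined whether the generic conditions in these last two statements can be removed.
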